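# A Square-Root Approximation Threshold, under ETH, for Two-Stage Robust Flows in Directed Networks with Polyhedral Demand

Claude

*Autonomous unpublished manuscript*

We study how well two-stage robust flow problems can be approximated when the network is directed and demand ranges over a general polytope. For a single source and capacities that can be bought without limit at linear cost, a ratio of $O(\sqrt n)$ on $n$ nodes follows from Bertsimas and Goyal (2012). We prove that, under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm achieves the ratio $n^{1/2-\varepsilon}$ for any fixed $\varepsilon>0$. This holds already for inventory placement on a bipartite network with no arc capacities and no transportation costs, and the same gap holds for the separation problem of constraint generation. For multicommodity robust network design in directed networks, we rule out the ratio $n^{1-\varepsilon}$ under ETH, which matches the known $O(n)$ bound. The reduction is deterministic and does not use the PCP theorem.

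*Key words:* robust optimization, two-stage adaptive models, network flows, hardness of approximation

## 1. Introduction

A firm stocks its warehouses before it knows what its customers will order. Each warehouse can reach only some customers, and every demand vector in a given polytope must be served. What is the cheapest stock that suffices? This is a basic case of the two-stage robust minimum cost flow (TRMCF) problem of Simchi-Levi et al. (2019), who sought algorithms for general networks and general polyhedral uncertainty sets.

Two kinds of methods are available. Constraint generation and column-and-constraint generation (Zeng and Zhao 2013, Simchi-Levi et al. 2019) are exact, but they solve mixed integer programs at every iteration. Affine policies (Ben-Tal et al. 2004) can be computed in polynomial time, but can lose a factor of order $\sqrt n$. One may hope for a method that is both fast and far more accurate, since the second stage is only a flow problem. We show that, under ETH, no such method exists for directed networks and general polytopes.

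**Literature Review.** Earlier work falls into two groups.

*Approximation Guarantees:* Bertsimas and Goyal (2012) proved an $O(\sqrt m)$ guarantee for affine policies in two-stage linear programs with $m$ constraints, nonnegative right-hand sides and a nonnegative first-stage matrix. For directed robust network design with $k$ commodities, Al-Najjar et al. (2022) proved that static routing is an $O(\sqrt k)$-approximation, and hence an $O(n)$-approximation. Square-root lower bounds are known for these particular policies (Azar et al. 2004, Bertsimas and Goyal 2012), but they do not constrain other algorithms. Much better ratios are possible in special cases. Congestion in undirected networks can be approximated within $O(\log n)$ (Räcke 2008). El Housni et al. (2024) obtained polylogarithmic ratios for covering problems with packing uncertainty sets. The recent convergence guarantees of Xu and Jiang (2026) depend on the mixing of a Markov chain over scenarios.

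*Hardness:* Atamtürk and Zhang (2007) showed that separation for two-stage robust flows is NP-hard, and Chekuri et al. (2007) proved hardness of robust network design in the single-source hose model. Poss et al. (2026) classify the exact complexity of two-stage robust linear programs. Lower bounds of order $\log n/\log\log n$ on the approximation ratio are known, under complexity assumptions, for two-stage covering (Feige et al. 2007) and for multicommodity congestion (Al-Najjar et al. 2021). The closest result to ours is by Al-Najjar et al. (2022). They obtained a lower bound of $k^{c/\log\log k}$ for a directed multicommodity problem with additional flow restrictions. We are not aware of a published polynomial lower bound for two-stage robust flows.

**Main Contribution.** Assuming ETH, we prove the following for every fixed $\varepsilon>0$.

1. The bipartite inventory problem described above cannot be approximated within $n^{1/2-\varepsilon}$ in polynomial time (Theorem 2). Hence $1/2$ is the optimal exponent for the single-source model of §2.
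2. No polynomial-time algorithm distinguishes a robustly feasible stock from one that remains infeasible after multiplication by $n^{1/2-\varepsilon}$ (Corollary 1). The bound on the optimal value also persists when lost sales are allowed (Corollary 2).
3. Directed multicommodity robust network design cannot be approximated in polynomial time within $n^{1-\varepsilon}$ or $k^{1/2-\varepsilon}$, for either linear cost or congestion (Corollary 3). Both exponents are optimal.

The main new ingredients are a product network and an induction that removes one coordinate of the product at a time (Proposition 4). The induction turns a constant-probability statement about a linear relaxation into a nearly square-root gap.

Several tools are borrowed. Consistency checks between rows and columns of an encoded matrix come from work on probabilistically checkable proofs (Arora and Safra 1998, Polishchuk and Spielman 1994). Conditioning inside a linear program follows Sherali and Adams (1990). Subexponential reductions from ETH are used in the manner of Aaronson et al. (2014). The form of our network was suggested by the concentration inequality of Kim and Vu (2000), although we do not use that inequality.

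**Notation.** Vectors and matrices are in bold, and $[h]=\{1,\dots,h\}$. For a vector $\mathbf d$ and an index set $T$, we write $\mathbf d(T)=\sum_{j\in T}d_j$. For a tuple $z$, $z_I$ is its restriction to the coordinates in $I$. For a set $T$ of tuples, $T_I=\{z_I:z\in T\}$. In particular, $T_\emptyset$ has one element when $T$ is nonempty.

## 2. The Model

Let $\mathcal G$ be a directed network with $n$ nodes, of which one is a source and $k$ are customers. The first-stage decision $\mathbf x\ge\mathbf 0$ costs $\mathbf c^T\mathbf x$ and determines the arc capacities $\mathbf u(\mathbf x)$. After the demand $\mathbf d$ is revealed, the second-stage cost is

$$\Pi(\mathbf x,\mathbf d)=\min\{\mathbf f^T\mathbf y:\ \mathbf y\text{ is a flow from the source that meets }\mathbf d,\ \ \mathbf 0\le\mathbf y\le\mathbf u(\mathbf x)\}. \tag{1}$$

This value is $+\infty$ if no such flow exists. We consider the problem

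$$\min_{\mathbf x\ge\mathbf 0,\ \delta}\ \mathbf c^T\mathbf x+\delta\qquad\text{s.t.}\quad \Pi(\mathbf x,\mathbf d)\le\delta,\quad\forall\,\mathbf d\in\mathcal U. \tag{2}$$

**Assumption 1.** *The set $\mathcal U=\{\mathbf d\ge\mathbf 0:\mathbf D\mathbf d\le\mathbf b\}$ is a nonempty polytope whose inequalities are listed in the input.*

**Assumption 2.** *The costs $\mathbf c$ and $\mathbf f$ are nonnegative. Each capacity is either infinite or a linear function of $\mathbf x$ with nonnegative coefficients.*

Problem (2) is a special case of the TRMCF problem, so lower bounds for it also apply to that problem. An $\alpha$-approximation algorithm returns a feasible pair $(\mathbf x,\delta)$ whose cost is at most $\alpha$ times the optimum. Our lower bounds hold even for algorithms that only estimate the optimal value.

The hard instances have a simple form. There are warehouses and customers, and warehouse $i$ holds stock $x_i$, which is the capacity of an arc from the source. All arcs from warehouses to customers are uncapacitated, and $\mathbf f=\mathbf 0$. Let $\mathcal N(T)$ be the set of warehouses adjacent to a set $T$ of customers. By the max-flow min-cut theorem, (2) becomes the *inventory problem*

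$$\min_{\mathbf x\ge\mathbf 0}\ \mathbf c^T\mathbf x\qquad\text{s.t.}\quad \mathbf x(\mathcal N(T))\ge\mathbf d(T),\quad\forall\,T,\ \forall\,\mathbf d\in\mathcal U. \tag{3}$$

This is the inventory-transportation problem of Simchi-Levi et al. (2019, §4.1) with zero transportation costs and a general polytope.

ETH asserts that, for some $\eta>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\eta\nu})$ (Impagliazzo and Paturi 2001). We use the following consequence of the sparsification lemma (Impagliazzo et al. 2001) and the occurrence reduction of Tovey (1984). Call a CNF formula *sparse* if every clause has at most three literals and every variable occurs in at most three clauses. Under ETH, satisfiability of sparse formulas with $N$ clauses cannot be decided in time $2^{o(N)}$.

## 3. Hardness of Approximation

In this section we turn a sparse formula $\varphi$ with $N$ clauses into an instance of (3). We describe the network in §3.1 and a linear relaxation of $\varphi$ in §3.2. In §3.3 we construct a family of partitions that links the two. In §3.4 we define the uncertainty set and establish the gap.

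We assume that $N$ is large, and set

$$t=\lceil\log_2N\rceil,\quad w=t^2,\quad r=\lceil N/t^3\rceil,\quad h=2rt,\quad Q=\lceil N^{1/3}\rceil,\quad K=11t^3. \tag{4}$$

Let $\mathbb F$ be the field with $2^{10t}$ elements, which we identify with bit strings of length $10t$. Note that $|\mathbb F|^r$, $|\mathbb F|^w$ and $Q^r$ are all $2^{O(h)}$, while $Q^h=2^{\Theta(ht)}=2^{\Theta(N/\log N)}$.

### 3.1. The Network

Let $\Omega=\mathbb Z_Q\times\mathbb Z_Q$. There is one customer for each $z\in\Omega^h$. For each $I\subseteq[h]$ and each $v\in\Omega^I$, there is a warehouse $(I,v)$. It serves the customers with $z_I=v$, and its unit cost is $Q^{h-|I|}$. Thus $I=\emptyset$ gives an expensive central warehouse, and $I=[h]$ gives cheap local ones.

For $T\subseteq\Omega^I$, define

$$g(T)=\sum_{J\subseteq I}Q^{-|J|}\,|T_J|. \tag{5}$$

If every warehouse $(J,v)$ holds $Q^{-|J|}$ units, then $g(T)$ is the stock within reach of a set $T\subseteq\Omega^h$ of customers.

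A *box* is a product of $h$ subsets of $\Omega$, each of size $Q$. It contains $Q^h$ customers, but its value of $g$ is only $2^h$. Demand that concentrates on an unknown box is therefore expensive to serve. Our uncertainty set will contain such demands if $\varphi$ is satisfiable. Otherwise, all of its demands will be bounded by a small multiple of $g$ on every set.

### 3.2. A Linear Relaxation of the Formula

We first store an assignment in a matrix $\mathbf Z\in\mathbb F^{r\times w}$. Divide the clauses into $r$ groups of at most $t^3$ clauses, and assign every variable to one of the $w$ columns. Entry $(i,j)$ stores one bit for each variable of column $j$ that occurs in group $i$.

A greedy assignment needs at most $10t$ bits per entry. Indeed, a group has at most $3t^3$ variables, so its row has at most $0.3w$ full entries. A new variable occurs in at most three groups, so at most $0.9w$ columns are closed to it.

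A vector in $\mathbb F^w$ is *admissible* for row $i$ if its stored bits satisfy the clauses of group $i$. A vector in $\mathbb F^r$ is *admissible* for column $j$ if all copies of each variable in it agree. Then $\varphi$ is satisfiable if and only if some matrix has all its rows and columns admissible.

We add $h$ *coded rows* to the $r$ original rows. For $a\in[h]$, put $\boldsymbol\lambda_a=(1,\alpha_a,\dots,\alpha_a^{r-1})^T$, where the $\alpha_a\in\mathbb F$ are distinct. Any $r$ of these vectors are linearly independent. For an original row $a$, let $\boldsymbol\lambda_a$ be the corresponding unit vector. In both cases, row $a$ stands for $\boldsymbol\lambda_a^T\mathbf Z$. We call the vectors in $\mathbb F^w$ *labels*, and regard all of them as admissible for coded rows.

Let $\mathcal C_0$ be the following polyhedral cone. A point $\mathbf p\in\mathcal C_0$ consists of a *mass* $\mu\ge0$, a nonnegative measure $p_a$ on the admissible labels of each row $a$, and a nonnegative measure $q_j$ on the admissible vectors of each column $j$. Each measure has total $\mu$. Rows and columns agree in distribution where they cross:

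$$p_a\{\boldsymbol\rho:\rho_j=\beta\}=q_j\{\boldsymbol\sigma:\boldsymbol\lambda_a^T\boldsymbol\sigma=\beta\}\qquad\text{for all rows }a,\ j\in[w],\ \beta\in\mathbb F. \tag{6}$$

Next we allow conditioning on a fingerprint of $\mathbf Z$. For a label $\boldsymbol\rho$ and $\xi\in\mathbb F$, write $\boldsymbol\rho(\xi)=\sum_j\rho_j\xi^{j-1}$. An element of the cone $\mathcal C$ is a point $\mathbf p\in\mathcal C_0$ together with, for every $\xi\in\mathbb F$, a decomposition $\mathbf p=\sum_{\boldsymbol\gamma\in\mathbb F^r}\mathbf p^{\xi,\boldsymbol\gamma}$ into points of $\mathcal C_0$ such that

$$p_a^{\xi,\boldsymbol\gamma}(\boldsymbol\rho)=0\qquad\text{whenever }a\in[h]\text{ and }\boldsymbol\rho(\xi)\ne\boldsymbol\lambda_a^T\boldsymbol\gamma. \tag{7}$$

The mass and the measures of an element of $\mathcal C$ are those of $\mathbf p$. The cone $\mathcal C$ has $2^{O(h)}$ nonnegative variables and $2^{O(h)}$ equations, all with coefficients in $\{0,\pm1\}$.

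A matrix $\mathbf Z$ with admissible rows and columns gives an element of $\mathcal C$ of mass one. Take point masses at its original rows, coded rows and columns, and for each $\xi$ use the single piece $\boldsymbol\gamma=\mathbf Z(1,\xi,\dots,\xi^{w-1})^T$. In contrast, when $\varphi$ is unsatisfiable, almost all coded rows must be spread over many labels.

**Proposition 1.** *Suppose that $\varphi$ is unsatisfiable and that $\mathbf p\in\mathcal C$ has mass one. For each $a\in[h]$, let $\mathcal L_a$ be a set of at most $N$ labels. Then fewer than $4r$ coded rows satisfy $p_a(\mathcal L_a)>1/2$.*

*Proof of Proposition 1.* Suppose that $H$ is a set of $4r$ such rows. Draw $\xi$ uniformly, and then draw $\boldsymbol\gamma$ with probability equal to the mass of $\mathbf p^{\xi,\boldsymbol\gamma}$. Let $\hat{\mathbf p}$ be this piece scaled to mass one, with measures $\hat p_a$ and $\hat q_j$. Then $E[\hat p_a\mid\xi]=p_a$.

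Call $a\in H$ *matched* if some $\boldsymbol\rho^a\in\mathcal L_a$ satisfies $\boldsymbol\rho^a(\xi)=\boldsymbol\lambda_a^T\boldsymbol\gamma$. Let $M$ be the number of matched rows. By (7), $M\ge\sum_{a\in H}\hat p_a(\mathcal L_a)$, so $E[M]>2r$. Since $M\le4r$, we obtain $\Pr[M\ge r]>1/3$.

Define

$$\theta=\sum_{a\in H}\hat p_a\big\{\boldsymbol\rho:\ \boldsymbol\rho(\xi)=\boldsymbol\rho'(\xi)\text{ for some }\boldsymbol\rho'\in\mathcal L_a\setminus\{\boldsymbol\rho\}\big\}.$$

Two distinct labels agree at fewer than $w$ values of $\xi$. Hence $E[\theta]\le4rNw/|\mathbb F|$, and

$$\Pr[\theta\ge1/w]\le 4rNw^2/N^{10}<1/3.$$

We may therefore fix an outcome with $M\ge r$ and $\theta<1/w$.

Choose a set $H'$ of $r$ matched rows. Let $\mathbf Z$ be the unique matrix whose coded row $a$ equals $\boldsymbol\rho^a$ for each $a\in H'$. By (7), every label other than $\boldsymbol\rho^a$ in the support of $\hat p_a$ is counted in $\theta$. Thus

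$$\sum_{a\in H'}\big(1-\hat p_a(\boldsymbol\rho^a)\big)\le\theta.$$

A vector $\boldsymbol\sigma$ that differs from column $j$ of $\mathbf Z$ has $\boldsymbol\lambda_a^T\boldsymbol\sigma\ne\rho^a_j$ for some $a\in H'$. By (6) and a union bound, $\hat q_j$ gives such vectors total probability at most $\theta<1$. So column $j$ of $\mathbf Z$ lies in the support of $\hat q_j$ and is admissible.

Now apply (6) to an original row $a$ and take a union bound over the $w$ columns. The labels that differ from row $a$ of $\mathbf Z$ have probability at most $w\theta<1$ under $\hat p_a$. So every original row of $\mathbf Z$ is admissible as well. Hence $\varphi$ is satisfiable, a contradiction. □

### 3.3. Partitions Indexed by Labels

A function $\psi:\mathbb Z_Q\to\mathbb Z_Q$ partitions $\Omega$ into $Q$ *curves* $\{(i,\psi(i)+s):i\in\mathbb Z_Q\}$, one for each $s\in\mathbb Z_Q$. Each curve has $Q$ points. We say that $\psi$ is *crowded* for a set $F\subseteq\Omega$ if one of its curves contains more than $K(1+|F|/Q)$ points of $F$.

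**Proposition 2.** *In time $2^{O(N^{2/3})}$, one can compute a function $\psi_{\boldsymbol\rho}$ for each label $\boldsymbol\rho$ such that, for every $F\subseteq\Omega$, at most $N$ labels have $\psi_{\boldsymbol\rho}$ crowded for $F$.*

*Proof of Proposition 2.* Fix $F$ and $s$, and let $\psi$ be uniformly random. The number $Y$ of points of $F$ on curve $s$ is a sum of independent indicators, and its mean is $|F|/Q$. Therefore $E[2^Y]\le e^{|F|/Q}$, and

$$\Pr\big[Y>K(1+|F|/Q)\big]\le2^{-K}\big(e\,2^{-K}\big)^{|F|/Q}\le2^{-K}.$$

So $\psi$ is crowded for $F$ with probability at most $Q2^{-K}\le|\mathbb F|^{-w}$.

Choose the functions one at a time. Let $m(F)$ be the number of labels so far whose function is crowded for $F$, and let $\Phi=\sum_F2^{m(F)}$. Initially $\Phi=2^{Q^2}$. A random next function multiplies $\Phi$ by at most $1+|\mathbb F|^{-w}$ in expectation. We find a function that does at least this well by trying all $Q^Q$ candidates.

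After all $|\mathbb F|^w$ labels, $\Phi\le e\,2^{Q^2}$. Hence $m(F)\le Q^2+1\le N$ for every $F$. The running time is $|\mathbb F|^w2^{O(Q^2)}=2^{O(N^{2/3})}$. □

### 3.4. The Uncertainty Set and the Gap

The uncertainty set has one element $\mathbf p^z\in\mathcal C$ for each customer $z\in\Omega^h$. The mass $\mu(z)$ of this element is the demand of $z$. We impose

$$\sum_{z\in\Omega^h}\mu(z)\le1, \tag{8a}$$

$$p_a^{z}(\boldsymbol\rho)=p_a^{z'}(\boldsymbol\rho). \tag{8b}$$

Equation (8b) is required for every $a\in[h]$ and every label $\boldsymbol\rho$, whenever $z$ and $z'$ differ only in coordinate $a$ and $z_a,z'_a$ lie on the same curve of $\psi_{\boldsymbol\rho}$. Informally, $p^z_a(\boldsymbol\rho)$ is the probability that customer $z$ is drawn and row $a$ has label $\boldsymbol\rho$. Then (8b) says that, given this label and the other coordinates, $z_a$ is uniform within each curve.

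All variables lie in $[0,1]$, and the zero vector is feasible. To obtain the form in Assumption 1, we make every variable other than the masses $\mu(z)$ the demand of a new *auxiliary customer*. These customers are adjacent only to one new warehouse, which has cost zero and serves no one else. They do not affect the optimal value. Let $\mathcal U$ be the resulting polytope.

**Proposition 3.** *Suppose that $\varphi$ is satisfiable. For every $\mathbf x\ge\mathbf 0$, there are a scenario $\mathbf d\in\mathcal U$ and a set $T\subseteq\Omega^h$ with $\mathbf d(T)=1$ and $\mathbf x(\mathcal N(T))\le\mathbf c^T\mathbf x/Q^h$. In particular, every feasible solution of (3) costs at least $Q^h$.*

*Proof of Proposition 3.* Let $\mathbf p^*\in\mathcal C$ be the element of mass one given by an admissible matrix, and let $\boldsymbol\rho^1,\dots,\boldsymbol\rho^h$ be the coded rows of that matrix. Choosing one curve of each $\psi_{\boldsymbol\rho^a}$ gives a box, and these $Q^h$ boxes partition $\Omega^h$.

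For such a box $T$, set $\mathbf p^z=Q^{-h}\mathbf p^*$ if $z\in T$, and $\mathbf p^z=\mathbf 0$ otherwise. This satisfies (8a) and (8b), so it defines a scenario with $\mathbf d(T)=1$.

Warehouse $(I,v)$ is adjacent to exactly $Q^{h-|I|}$ of the boxes, and this number is its unit cost. Hence the sum of $\mathbf x(\mathcal N(T))$ over the $Q^h$ boxes equals $\mathbf c^T\mathbf x$. Some box is at or below the average. □

The converse direction must control every scenario on every set of customers, whether or not the set is a box.

**Proposition 4.** *Suppose that $\varphi$ is unsatisfiable, and let $\Gamma=Q^{8r}(4K)^h$. Then every $\mathbf d\in\mathcal U$ satisfies $\mathbf d(T)\le\Gamma Q^{-h}g(T)$ for all $T\subseteq\Omega^h$.*

*Proof of Proposition 4.* Fix a point of $\mathcal U$. For $I\subseteq[h]$ and $v\in\Omega^I$, let $\mathbf p^v$ be the sum of $\mathbf p^z$ over all $z$ with $z_I=v$, and let $\mu(v)$ be its mass. Since $\mathcal C$ is a convex cone, $\mathbf p^v\in\mathcal C$. By summation, (8b) also holds for these elements when $a\in I$. We prove by induction on $|I|$ that

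$$Q^{|I|}\mu(T)\le Q^{8r}(4K)^{|I|}\,g(T),\qquad\forall\,T\subseteq\Omega^I. \tag{10}$$

The case $I=[h]$ is the proposition.

We may assume that $T$ is nonempty, so $g(T)\ge1$. If $|I|\le8r$, then (10) follows from (8a). Suppose now that $|I|>8r$.

*Choosing a coordinate.* For $a\in I$ and $y\in\Omega^{I\setminus\{a\}}$, define the fiber

$$F_{a,y}=\{\omega\in\Omega:(y,\omega)\in T\},$$

where $\omega$ is placed in coordinate $a$. Let $\mathcal R_{a,y}$ be the set of labels whose function is not crowded for $F_{a,y}$. By Proposition 2, it omits at most $N$ labels.

Take $v\in T$ with $\mu(v)>0$. Apply Proposition 1 to $\mathbf p^v/\mu(v)$. For $a\in I$, let $\mathcal L_a$ be the complement of $\mathcal R_{a,\,v_{I\setminus\{a\}}}$, and for $a\notin I$ let $\mathcal L_a$ be empty. Since $|I|>8r$, at least half of the coordinates $a\in I$ satisfy

$$p_a^v\big(\mathcal R_{a,\,v_{I\setminus\{a\}}}\big)\ge\mu(v)/2.$$

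Sum over $v\in T$ and average over $a\in I$. We obtain a single coordinate $a\in I$ for which, with $I'=I\setminus\{a\}$,

$$\frac{\mu(T)}4\le\sum_{y\in T_{I'}}\ \sum_{\boldsymbol\rho\in\mathcal R_{a,y}}\ \sum_{\omega\in F_{a,y}}p_a^{(y,\omega)}(\boldsymbol\rho). \tag{11}$$

*Removing the coordinate.* Fix $y$ and $\boldsymbol\rho\in\mathcal R_{a,y}$. By (8b), the function $\omega\mapsto p_a^{(y,\omega)}(\boldsymbol\rho)$ is constant on each curve of $\psi_{\boldsymbol\rho}$. Each curve has $Q$ points, and at most $K(1+|F_{a,y}|/Q)$ of them lie in $F_{a,y}$. Therefore

$$\sum_{\omega\in F_{a,y}}p_a^{(y,\omega)}(\boldsymbol\rho)\le\frac KQ\Big(1+\frac{|F_{a,y}|}Q\Big)\,p_a^y(\boldsymbol\rho).$$

For $\omega\in\Omega$, let $T^\omega=\{y\in\Omega^{I'}:(y,\omega)\in T\}$. Then $\sum_y|F_{a,y}|\,\mu(y)=\sum_\omega\mu(T^\omega)$. Substituting into (11), and using $\sum_{\boldsymbol\rho}p_a^y(\boldsymbol\rho)=\mu(y)$, gives

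$$Q^{|I|}\mu(T)\le4K\,Q^{|I'|}\Big(\mu(T_{I'})+\frac1Q\sum_{\omega\in\Omega}\mu(T^\omega)\Big). \tag{12}$$

*Applying the induction hypothesis.* For $J\subseteq I'$, we have $(T_{I'})_J=T_J$ and $\sum_\omega|(T^\omega)_J|=|T_{J\cup\{a\}}|$. Splitting the sum in (5) according to whether $J$ contains $a$ gives the identity

$$g(T)=g(T_{I'})+\frac1Q\sum_{\omega\in\Omega}g(T^\omega).$$

Apply (10) to $T_{I'}$ and to each $T^\omega$ on the right-hand side of (12). By this identity, the result is (10) for $T$. □

Propositions 3 and 4 give the following reduction, which needs no complexity assumption.

**Theorem 1.** *Given a sparse formula $\varphi$ with $N$ clauses, one can construct in deterministic time $2^{O(N/\log N)}$ an instance of (3) with $n=2^{\Theta(N/\log N)}$ nodes, and a stock vector $\mathbf x^0$ of positive cost, such that:*

1. *If $\varphi$ is unsatisfiable, then $\mathbf x^0$ is feasible.*
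2. *If $\varphi$ is satisfiable, then every feasible $\mathbf x$ has $\mathbf c^T\mathbf x\ge n^{1/2-o(1)}\,\mathbf c^T\mathbf x^0$, where the $o(1)$ term is $O(\log\log\log n/\log\log n)$.*

*Every customer is adjacent to $n^{o(1)}$ warehouses, and the costs are integers in $[0,\sqrt n]$. The system $\mathbf D\mathbf d\le\mathbf b$ has $n^{1+o(1)}$ inequalities, and all its entries are in $\{0,\pm1\}$.*

*Proof of Theorem 1.* There are $Q^{2h}$ original customers, each adjacent to $2^h$ warehouses. The polytope $\mathcal U$ has $Q^{2h}2^{O(h)}$ variables and inequalities. Hence $Q^{2h}\le n\le Q^{2h}2^{O(h)}$. Since $2^{O(h)}=n^{O(1/t)}$, the size bounds follow. By Proposition 2, the whole construction takes time polynomial in $n$.

Let $\mathbf x^0$ place $\Gamma Q^{-h-|I|}$ units at warehouse $(I,v)$, and $n$ units at the free warehouse. Then $\mathbf x^0(\mathcal N(T))=\Gamma Q^{-h}g(T)$ for all $T\subseteq\Omega^h$. Part 1 follows from Proposition 4.

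The cost of this stock is

$$\mathbf c^T\mathbf x^0=\sum_{I\subseteq[h]}Q^{2|I|}\cdot Q^{h-|I|}\cdot\Gamma Q^{-h-|I|}=2^h\Gamma\le(128K)^h,$$

where we used $Q^{8r}\le2^{8rt}=16^h$. If $\varphi$ is satisfiable, Proposition 3 gives a cost ratio of at least

$$\frac{Q^h}{(128K)^h}=n^{1/2-O(\log t/t)}. \tag{13}$$

Finally, $t=\Theta(\log\log n)$. □

**Theorem 2.** *Assume ETH, and fix $\varepsilon>0$. No polynomial-time algorithm approximates the optimal value of the inventory problem (3) within a factor of $n^{1/2-\varepsilon}$. Consequently, under Assumptions 1 and 2, the optimal approximation exponent of (2) is $1/2$, both in the number of nodes and in the number of customers.*

*Proof of Theorem 2.* On the instances of Theorem 1, such an algorithm would decide satisfiability of sparse formulas in time $2^{O(N/\log N)}$. This contradicts ETH. Since $k\le n$, the ratio $k^{1/2-\varepsilon}$ is excluded as well. Appendix A recalls the matching $O(\sqrt k)$ algorithm. □

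## 4. Applications

### 4.1. The Separation Problem

Constraint generation repeatedly asks whether a proposed first-stage decision is feasible. Simchi-Levi et al. (2019) answer this question with a mixed integer program. One might try to replace it with a fast routine that either finds a violated constraint or certifies that a moderate multiple of the decision is feasible. The multiple cannot be moderate.

**Corollary 1.** *Assume ETH, and fix $\varepsilon>0$. Given an instance of (3) and a stock vector $\mathbf x$, no polynomial-time algorithm distinguishes the case in which $\mathbf x$ is feasible from the case in which $n^{1/2-\varepsilon}\mathbf x$ is infeasible.*

*Proof.* Take $\mathbf x=\mathbf x^0$ in Theorem 1. □

### 4.2. Lost Sales

Suppose that unmet demand is allowed at a fixed penalty per unit. In (2), this is modeled by an uncapacitated arc from the source to each customer. Every first-stage decision is then feasible, so the problem has relatively complete recourse.

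**Corollary 2.** *Assume ETH, and fix $\varepsilon>0$. The optimal value of the inventory problem with a uniform lost-sales penalty cannot be approximated within $n^{1/2-\varepsilon}$ in polynomial time.*

*Proof.* Use the instance of Theorem 1 with penalty $Q^h$. If $\varphi$ is unsatisfiable, $\mathbf x^0$ loses no sales. If $\varphi$ is satisfiable, Proposition 3 shows that every $\mathbf x$ pays a penalty of at least $Q^h-\mathbf c^T\mathbf x$ in some scenario. The optimal value is then at least $Q^h$, and the gap is (13). □

### 4.3. Robust Network Design

In robust network design, each of $k$ commodities has its own source and sink, and the vector of their demands lies in a polytope as in Assumption 1. Flows are fractional and are chosen after demand is known. In the *linear cost* version, we buy the cheapest arc capacities that support every scenario. In the *congestion* version, capacities are given, and we seek the smallest factor by which they must be multiplied. Both versions have $O(\sqrt k)$-approximations, and $k\le n^2$ (Al-Najjar et al. 2022).

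**Corollary 3.** *Assume ETH, and fix $\varepsilon>0$. In directed networks, neither version can be approximated in polynomial time within $n^{1-\varepsilon}$ or within $k^{1/2-\varepsilon}$.*

*Proof.* We realize the instance of Theorem 1 on fewer nodes. Split $[h]$ into two halves $H_1$ and $H_2$. Create a source for each element of $\Omega^{H_1}$ and a sink for each element of $\Omega^{H_2}$. Customer $z$ becomes the commodity from $z_{H_1}$ to $z_{H_2}$.

For each $I\subseteq[h]$, create a separate complete bipartite digraph from a copy of $\Omega^{I\cap H_1}$ to a copy of $\Omega^{I\cap H_2}$. Its arcs correspond to the warehouses $(I,v)$. Each such arc receives the cost of its warehouse in the linear cost version, and the capacity given by $\mathbf x^0$ in the congestion version.

Join each source to its restriction on the left side of this digraph. Join the restriction of each sink on the right side to that sink. These joining arcs have cost zero or capacity one, according to the version. By (8a), they never carry more than one unit.

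Commodity $z$ now has exactly one path through each warehouse $(I,z_I)$, and no other paths. A routing is therefore the same as an assignment of demand to adjacent warehouses. Finally, represent each auxiliary customer by a commodity on its own arc of one more complete bipartite digraph, again with cost zero or capacity one.

The network has $Q^h2^{O(h)}$ nodes and $Q^{2h}2^{O(h)}$ commodities. Its optimal linear cost equals the optimal value of (3). Its congestion is at most one if $\varphi$ is unsatisfiable. If $\varphi$ is satisfiable and the congestion is $\lambda$, then $\lambda\mathbf x^0$ serves all the original customers in every scenario, so $\lambda\ge Q^h/\mathbf c^T\mathbf x^0$ by Proposition 3. In both versions the gap is at least $Q^h/(128K)^h$, which is $n^{1-o(1)}$ and $k^{1/2-o(1)}$. □

## 5. Conclusion

Under ETH, network structure in the second stage does not by itself improve on the square-root guarantee for general polyhedral demand. The exponent $1/2$ is optimal already on bipartite networks with free transportation. In directed multicommodity networks, static routing attains the optimal exponent.

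These are worst-case statements, and our uncertainty sets are far from the budget sets common in applications. They are therefore consistent with the good computational performance reported by Simchi-Levi et al. (2019). We do not know whether the bound $n^{1/2-\varepsilon}$ follows from P $\ne$ NP alone. We also do not know whether it holds when each customer is adjacent to a bounded number of warehouses.

## Appendix

### A. The Square-Root Upper Bound

For completeness, we adapt the domination argument of Bertsimas and Goyal (2012) to (2). The result is not new.

**Proposition 5.** *Under Assumptions 1 and 2, problem (2) has a polynomial-time $3\lceil\sqrt k\rceil$-approximation algorithm.*

*Proof.* Let $s=\lceil\sqrt k\rceil$ and $\bar d_j=\max_{\mathbf d\in\mathcal U}d_j$. Ignore customers with $\bar d_j=0$. Start with $\boldsymbol\beta=\mathbf 0$, and let $J=\{j:\beta_j<\bar d_j\}$. While linear programming finds some $\mathbf d\in\mathcal U$ with $\sum_{j\in J}d_j/\bar d_j>s$, add $\mathbf d$ to $\boldsymbol\beta$ and update $J$. Each round increases $\sum_j\min\{\beta_j/\bar d_j,2\}$ by more than $s$, so there are at most $2s$ rounds.

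At termination, every $\mathbf d\in\mathcal U$ is dominated by a convex combination of the vectors $\boldsymbol\beta+s\bar d_j\mathbf e_j$, where $\mathbf e_j$ is the $j$th unit vector. Solve (2) with these scenarios in place of $\mathcal U$, which is a linear program. Its solution is feasible for $\mathcal U$, because $\Pi$ is convex and nondecreasing in $\mathbf d$.

Each of the new scenarios is dominated by a sum of at most $3s$ members of $\mathcal U$. Flows can be added, and capacities are linear. Hence $3s$ times an optimal solution of (2) is feasible for the linear program. □
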